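\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qt}{\widetilde{\mathbf{Q}}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Worst-Case Heavy-Traffic Thresholds for\\ Local-Estimation-Driven Load Balancing with Multiple Dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
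\maketitle

\begin{abstract}
In Local-Estimation-Driven (LED) load balancing, several dispatchers route jobs to heterogeneous servers using private, outdated queue estimates. Zhou, Shroff and Wierman proved heavy-traffic delay optimality when the tilt $\delta$ toward short estimates and the update probability $p$ do not depend on the capacity slack $\eps$. We determine how fast both may vanish. We assume a fixed number $N\ge2$ of servers, traffic with bounded fourth moments and nondegenerate variance, and estimates whose increments between updates have bounded fourth moments. For $\delta$ up to the tilt of local join-shortest-queue, all LED policies with parameters $(\delta,p)$ are delay optimal if and only if $\delta/\eps\to\infty$ and $p/(\eps\log(1/\eps))\to\infty$. When $\delta$ exceeds a constant multiple of $\eps$, the worst-case mean queue length exceeds the resource-pooling benchmark by order $1/\delta+p^{-1}\log(2+1/(p+\eps))$, up to an additive constant and uniformly in the number of dispatchers. We also find the worst-case order when the bias of the routing is capped. As a consequence, a damped policy with frozen estimates is delay optimal whenever $p/\eps^2\to\infty$.
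\end{abstract}

\section{Introduction}

A dispatcher in a large service system rarely knows the current queue lengths. Polling is costly, and other dispatchers feed the same servers without telling it. A common response is to let each dispatcher store an estimate of every queue, route by these estimates, and refresh them occasionally~\cite{lsq}.

Zhou, Shroff and Wierman~\cite{zsw} formalized this as the Local-Estimation-Driven (LED) framework. Their main theorem has two hypotheses. Each dispatcher favors short estimates by a margin $\delta$, and each estimate is refreshed with probability at least $p$ per slot. If $\delta$ and $p$ stay fixed as the capacity slack $\eps$ tends to zero, then the mean total queue length is within $o(1/\eps)$ of that of a single pooled server. They leave open the case in which $\delta$ and $p$ depend on $\eps$. That case decides how much communication the guarantee needs, so we ask: \emph{how weak can the tilt be, and how rare the updates, before delay optimality is lost?}

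\textbf{Contributions.} We answer this question for a fixed number $N\ge2$ of servers, under bounded fourth moments and nondegenerate variance. Let $\pi_{\min}$ be the slowest server's share of the total capacity. Call the gap between the mean total queue length and the pooled benchmark the \emph{excess}.

First, we replace the sufficient condition of~\cite{zsw} by an exact one. For $\delta\le\pi_{\min}$, all LED policies with parameters $(\delta,p)$, in the sense of Definition~\ref{def:class}, are heavy-traffic delay optimal if and only if
\begin{equation}\label{eq:threshold}
\frac{\delta}{\eps}\to\infty\qquad\text{and}\qquad\frac{p}{\eps\log(1/\eps)}\to\infty .
\end{equation}
The second condition is also the exact threshold for a standard policy: local join-shortest-queue with push updates, frozen estimates and fewer dispatchers than servers.

Second, we find the order of the worst-case excess. We add a parameter $\gamma\le1$ that caps the bias of the routing and the drift of the estimates. The original setting is $\gamma=1$. For a constant $K$ and $K\eps\le\delta\le\pi_{\min}\gamma$, the worst-case excess is, up to an additive constant, of order
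\begin{equation}\label{eq:R}
R=\frac1\delta+\frac{\gamma}{p}\log\Big(2+\frac{\gamma^2}{p+\gamma\eps}\Big).
\end{equation}
The constants do not depend on the number of dispatchers. For fixed $\delta$ and $p$, this improves the $o(1/\eps)$ of~\cite{zsw} to $O(1)$.

Third, we draw two design consequences. With frozen estimates, damping the routing to $\delta\asymp\gamma\asymp\sqrt p$ gives optimality whenever $p/\eps^2\to\infty$. With a fixed tilt, refreshing every estimate at least once per $T$ slots gives optimality whenever $T=o(1/\eps)$, with no logarithm.

The usual argument bounds the imbalance between queues and then applies the Cauchy--Schwarz inequality. It does not give~\eqref{eq:threshold}. Indeed, the mean imbalance can be $o(1/\eps)$ while the delay exceeds the optimum by an unbounded factor (Section~\ref{sec:disc}). We instead bound the backlog at the moments when service is wasted, using a test function that is insensitive to small estimation errors.

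\textbf{Related work.} Tilted dispatching was introduced in~\cite{zwtss}. Zhou, Tan and Shroff~\cite{zts} let the tilt vanish polynomially in $\eps$, for one dispatcher with current information. The closest steady-state result on rare updates that we know is due to Luo and Zubeldia~\cite{lz}. For one dispatcher that samples the queues every $T$ slots, they prove delay optimality when $T=o(\eps^{-1/2})$. Their class allows scaled queue lengths and preferences averaged over a cycle, so neither class contains the other. On the common part, Theorem~\ref{thm:upper}(b) extends the range to $T=o(\eps^{-1})$. Our partial-sum form of the tilt condition follows the majorization conditions of~\cite{hm,lz}. For join-shortest-queue with current information, a logarithmic bound on the excess was obtained by the drift method in~\cite{hvm}.

Herding under stale information, and randomization as a remedy, go back to Mitzenmacher~\cite{mitz}. He, Yang and Yu~\cite{hyy} use weakly biased shortest-queue routing to cope with travel delays, and our damped policy is of the same type. Atar and Lipshutz~\cite{al} derive diffusion limits under delayed information. Mendelson and Kuang~\cite{mk} show that a single dispatcher can track the queues to accuracy $x$ at message rate $O(x^{-2})$, using server-triggered messages, and they prove optimality on diffusion scale over finite horizons. Our $p^{-1/2}$ bound has the same square-root form. It holds in steady state and for uncoordinated dispatchers.

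Our proofs belong to the drift method of~\cite{es}. The distance to a convex set was used as a Lyapunov function for load balancing in~\cite{zts}. The set used here is built from a permutohedron. The property we need is the clustering effect of pairwise fusion penalties in statistics~\cite{hocking}, and sets with similar normals appear in work on the Skorokhod problem~\cite{di}.

\section{System Model and Preliminaries}

\subsection{System model}
We use the discrete-time model of~\cite{zsw}, with $M\ge1$ dispatchers and $N\ge2$ servers.

\subsubsection{Arrivals}
In slot $t$, dispatcher $m$ receives $A^m(t)$ jobs. The vectors $(A^m(t))_m$ are i.i.d.\ over time, and $\E A^m(t)=\lambda_m$. The total $A_\Sigma(t)$ has mean $\lambda_\Sigma$. The number of jobs routed to server $n$ is $A_n(t)$, of which $A^m_n(t)$ come from dispatcher $m$.

\subsubsection{Service}
Server $n$ can complete $S_n(t)$ jobs in slot $t$. The service vectors are integer valued, i.i.d.\ over time and independent of the arrivals, and $\E S_n(t)=\mu_n>0$. The total $S_\Sigma(t)$ has mean $\mu_\Sigma$. Put $\pi_n=\mu_n/\mu_\Sigma$ and $\eps=\mu_\Sigma-\lambda_\Sigma$. We assume $0<\eps\le\min\{1,\mu_\Sigma/2\}$ and
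\begin{equation}\label{eq:moments}
\E A_\Sigma^4\le B,\qquad \E S_\Sigma^4\le B,\qquad \zeta_\eps:=\Var A_\Sigma+\Var S_\Sigma\ge\zeta_0>0 .
\end{equation}
A \emph{constant} is a positive number that depends only on $N$, $(\mu_n)$, $B$ and $\zeta_0$. The constants $c$ and $C$ may change from line to line.

\subsubsection{Queue Dynamics}
With $\xi_n(t)=A_n(t)-S_n(t)$, the queues satisfy
\[
Q_n(t+1)=(Q_n(t)+\xi_n(t))_+=Q_n(t)+\xi_n(t)+U_n(t),
\]
which defines the unused service $U_n(t)$. Let $W=\sum_nQ_n$, $u=\sum_nU_n$ and $\xi_\Sigma=A_\Sigma-S_\Sigma$. For $X_n(s)=\sum_{t<s}\xi_n(t)$, iterating the recursion gives
\begin{equation}\label{eq:reflect}
\sum_{t<s}U_n(t)=\max_{j\le s}\big(-Q_n(0)-X_n(j)\big)_+,\qquad |Q_n(s)-Q_n(0)|\le2\max_{j\le s}|X_n(j)| .
\end{equation}
We write $\norm\cdot$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $x_\perp$ for the component of $x$ orthogonal to $\mathbf 1$, and $\osc(x)=\max_nx_n-\min_nx_n$.

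\subsection{Local-Estimation-Driven (LED) framework}
Dispatcher $m$ stores an integer vector $\Qt^m(t)$ of estimates. The state $Z(t)$ consists of $\Q(t)$, all estimates, and possibly a finite-valued variable such as a clock or a tie-breaking order. The events of slot $t$ are a fixed function of $Z(t)$ and fresh i.i.d.\ randomness, so $Z$ is a Markov chain. Let $\F_t$ be the history at the start of slot $t$.

Dispatcher $m$ sends its batch to one server, drawn from a probability vector $P^m(t)$ determined by $Z(t)$. Given $\F_t$, these draws are independent of each other, of the batch sizes and of the services. Let $I^m_n(t)$ indicate that the estimate of server $n$ at dispatcher $m$ is refreshed at the end of slot $t$. Then
\[
\widetilde Q^m_n(t+1)=\begin{cases}Q_n(t+1),&I^m_n(t)=1,\\ \widetilde Q^m_n(t)+H^m_n(t),&I^m_n(t)=0,\end{cases}
\]
where $H^m_n(t)$ is a local correction. The estimates are \emph{frozen} if $H^m_n=0$. A dispatcher that counts its own assignments, as in~\cite{lsq}, has $H^m_n=A^m_n$.

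\begin{definition}[Excess and delay optimality]
The excess of a policy in a stationary distribution is
\[
\Ex=\E W-\frac{\zeta_\eps}{2\eps}.
\]
A family of policies indexed by $\eps$ is \emph{heavy-traffic delay optimal} if $\limsup_{\eps\downarrow0}\eps\Ex\le0$ for every choice of stationary distributions.
\end{definition}

When $\zeta_\eps$ converges, this is the definition used in~\cite{es,zsw}. Lemma~\ref{lem:basic} gives $\Ex\ge-C$, so optimality is equivalent to $\eps\Ex\to0$. By Little's law, $\Ex/\lambda_\Sigma$ is the excess mean delay.

\subsection{Dispatching Preference}
Let $\beta^m(t)=P^m(t)-\pi$ and $b(t)=\sum_m\lambda_m\beta^m(t)$. Then
\begin{equation}\label{eq:mean}
\E[\xi(t)\mid\F_t]=b(t)-\eps\pi,\qquad \inner{\mathbf 1}{\beta^m(t)}=0 .
\end{equation}

\begin{definition}\label{def:class}
Let $0<\delta\le\gamma\le1$ and $0<p\le1$. An LED policy belongs to $\Pi(\delta,\gamma,p)$ if the following hold in every state, for all $m$ and $n$.
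\begin{itemize}
\item[(P1)] \emph{Tilt.} For some permutation $\sigma$ with $\widetilde Q^m_{\sigma(1)}(t)\le\dots\le\widetilde Q^m_{\sigma(N)}(t)$, we have $\sum_{j\le k}\beta^m_{\sigma(j)}(t)\ge\delta$ for $1\le k<N$.
\item[(P2)] \emph{Cap.} $\frac12\norm{\beta^m(t)}_1\le\gamma$, $\ |\E[H^m_n(t)\mid\F_t]|\le2\mu_\Sigma\gamma$, and $\E[H^m_n(t)^4\mid\F_t]\le B$.
\item[(P3)] \emph{Updates.} $\E[I^m_n(t)\mid\F_t]\ge p$.
\end{itemize}
\end{definition}

Refreshes may depend on the state, on the current traffic and on each other. We also consider an alternative to (P3):
\begin{itemize}
\item[(P3$'$)] Every estimate is refreshed at least once in any $T$ consecutive slots.
\end{itemize}

A strategy that is $\delta$-tilted in the sense of~\cite{zsw} satisfies (P1). Its partial sums start at $\beta^m_{\sigma(1)}\ge\delta$, rise, and then fall to $-\beta^m_{\sigma(N)}\ge\delta$. For $\gamma=1$, (P2) does not restrict the routing, and it admits both conventions for $H^m_n$ above. Summation by parts shows that, under (P1),
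\begin{equation}\label{eq:abel}
v_{\sigma(1)}\le\dots\le v_{\sigma(N)}\quad\Longrightarrow\quad
\inner v{\beta^m}=-\sum_{k<N}\big(v_{\sigma(k+1)}-v_{\sigma(k)}\big)\sum_{j\le k}\beta^m_{\sigma(j)}\le-\delta\osc(v).
\end{equation}

\begin{lemma}\label{lem:stable}
Under (P1), (P2) and either (P3) or (P3$'$), a stationary distribution exists, and $\E W<\infty$ in every stationary distribution. Under (P1)--(P3), if $\eps/\delta$ is below a suitable constant, then also $\E\norm{\Q_\perp}\le C/(\delta p)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}

In particular, the chain is positive recurrent whenever it is irreducible. Our bounds hold in every stationary distribution, so irreducibility is not needed.

\section{Main Results}

\subsection{Sufficient Conditions}

\begin{theorem}\label{thm:upper}
There are constants $K$ and $C$ such that the following hold whenever $\delta\ge K\eps$.
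\begin{itemize}
\item[(a)] Every policy in $\Pi(\delta,\gamma,p)$ has $\Ex\le CR$, with $R$ as in~\eqref{eq:R}.
\item[(b)] Every policy satisfying (P1), (P2) and (P3$'$) has $\Ex\le C(1/\delta+\gamma T)$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:upper}.\end{proof}

For $\gamma=1$ and fixed $\delta$ and $p$, part (a) gives the conclusion of~\cite[Theorem 2]{zsw} with a bounded error term, and with fourth moments in place of exponential moments. Remark~\ref{rem:cover} shows that our assumptions on $\zeta_\eps$ and $H^m_n$ lose no case of that theorem.

\subsection{Necessary Conditions}

The two terms of $R$ have different causes. Weakly biased routing cannot remove random imbalances quickly. Strongly biased routing creates an imbalance of its own when updates stop. The next definition describes the second situation.

\begin{definition}
Let $a,\bar p\in(0,1]$. A policy is \emph{$(a,\bar p)$-persistent} if:
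\begin{itemize}
\item[(i)] each $P^m(t)$ is a function of $\Qt^m(t)$ alone;
\item[(ii)] in each slot $t$ there is a coin with heads probability $\bar p$, independent of $\F_t$ and the slot's arrivals, services and routing draws, such that no estimate changes on tails;
\item[(iii)] in steady state, $\min_nb_n(t)\le-a$ almost surely.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
There are constants $c$, $C$ and $\Lambda_0$ such that the following hold for every policy in $\Pi(\delta,\gamma,p)$.
\begin{itemize}
\item[(a)] $\Ex\ge c\min\{1/\gamma,1/\eps\}-C$.
\item[(b)] If the policy is $(a,\bar p)$-persistent and $a^2/(\bar p+a\eps)\ge\Lambda_0$, then
\[
\Ex\ge\frac{a}{32\,\bar p}\log\frac{a^2}{\bar p+a\eps}-C .
\]
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

The bounds match. For given traffic distributions, let $\Ex^*$ be the supremum of $\Ex$ over the policies in $\Pi(\delta,\gamma,p)$ and their stationary distributions.

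\begin{theorem}\label{thm:sharp}
Suppose $\delta\le\pi_{\min}\gamma$.
\begin{itemize}
\item[(a)] There are constants $K,c,C$ such that $cR-C\le\Ex^*\le CR$ whenever $\delta\ge K\eps$.
\item[(b)] Let $\delta,\gamma,p$ be functions of $\eps$. All families of policies in $\Pi(\delta,\gamma,p)$ are heavy-traffic delay optimal if and only if $\eps R\to0$. For $\gamma=1$, this condition is equivalent to~\eqref{eq:threshold}.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:sharp}.\end{proof}

The restriction $\delta\le\pi_{\min}$ for $\gamma=1$ is natural, because (P1) forces it as soon as the slowest server can have the strictly largest estimate. The policies that attain the lower bound have frozen estimates and are $\delta$-tilted in the original sense. Thus the necessity does not come from our larger class.

\textbf{High-level proof idea.} The excess is essentially the mean total backlog at the moments when service is wasted. Suppose the backlog is $w$. A gap of order $w/\gamma$ between updates can empty a queue, and such a gap has probability $e^{-\Theta(pw/\gamma)}$. This wastes service at rate about $\gamma e^{-\Theta(pw/\gamma)}$, which pushes the backlog upward. The push matters until it falls to $\eps+1/w$, where $\eps$ is the spare capacity and $1/w$ is the drift that random fluctuations mask at scale $w$. This balance gives the logarithm in~\eqref{eq:R}. For the upper bound, we measure imbalance by a function whose gradient takes equal values on nearly equal queues. Ranking such queues wrongly then costs nothing, and only rare large errors need to be estimated.

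\subsection{Examples}

\begin{example}[L-JSQ-Push]\label{ex:push}
Fix $M<N$, and suppose each dispatcher receives jobs in a slot with probability at least a fixed $p_0>0$. Each dispatcher keeps frozen estimates and routes to the smallest one, breaking ties by index. It also tosses a coin with heads probability $\hat p$ in every slot. On heads, if it had arrivals, it refreshes $d\ge1$ uniformly chosen estimates. \emph{This policy is heavy-traffic delay optimal if and only if $\hat p/(\eps\log(1/\eps))\to\infty$.}

Indeed, it lies in $\Pi(\pi_{\min},1,p_0\hat pd/N)$, which gives sufficiency. Some server is chosen by no dispatcher, so the policy is $(\kappa,\bar p)$-persistent with
\[
\kappa:=\min\{1,\tfrac12\min_n\mu_n\},\qquad \bar p=1-(1-\hat p)^M\le M\hat p .
\]
If $\hat p=O(\eps\log(1/\eps))$ along a sequence, Theorem~\ref{thm:lower}(b) gives $\liminf\eps\Ex>0$ along it.
\end{example}

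\begin{example}[Damped L-JSQ]\label{ex:damped}
Let $\alpha\in(0,1]$. Each dispatcher keeps frozen estimates and uses
\[
P^m=(1-\alpha)\pi+\alpha e_{i},
\]
where $i$ is the first index of a smallest estimate. The $k$th partial sum in (P1) equals $\alpha\sum_{j>k}\pi_{\sigma(j)}$. So, with any update strategy satisfying (P3), this policy lies in $\Pi(\alpha\pi_{\min},\alpha,p)$. For $\alpha=\sqrt p$, Theorem~\ref{thm:upper} gives $\Ex\le C/\sqrt p$ once $p/\eps^2$ exceeds a constant. \emph{This policy is therefore heavy-traffic delay optimal whenever $p/\eps^2\to\infty$.} A dispatcher needs to know $\pi$ and $p$, but not $M$ or any arrival rate.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Insights from the thresholds}

\textbf{Balanced queues do not imply optimal delay.} Take Example~\ref{ex:push} with $\hat p=\eps\sqrt{\log(1/\eps)}$. Lemma~\ref{lem:stable} gives $\eps\,\E\norm{\Q_\perp}\to0$, so the scaled queue vector collapses onto the diagonal in mean. Yet Theorem~\ref{thm:lower}(b) gives $\eps\,\E W\to\infty$.

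\textbf{Regular updates are worth a logarithm.} With a fixed tilt and periodic updates, Theorem~\ref{thm:upper}(b) gives optimality at any update rate $\omega(\eps)$. The random updates of Example~\ref{ex:push} need rate $\omega(\eps\log(1/\eps))$.

\textbf{Square-root damping gives the best guarantee.} Since $\delta\le\gamma$, we always have $R\ge1/\gamma+(\gamma/p)\log2\ge p^{-1/2}$. Example~\ref{ex:damped} therefore attains the smallest order of $R$ available for a given $p$.

\subsection{Scope of the results}
Theorem~\ref{thm:sharp} concerns the whole class $\Pi(\delta,\gamma,p)$. Individual members can do better, as Example~\ref{ex:damped} shows for the class with $\gamma=1$. For a single policy, we prove the logarithmic lower bound only under persistence. This leaves out pull updates and estimates that count a dispatcher's own assignments. We also do not track how the constants depend on $N$.

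\section{Proofs}

Throughout this section the chain is stationary. Quantities without a time argument refer to a generic slot, and a superscript $+$ refers to the next slot. We use the following fact repeatedly: if $V$ and $V^+$ have the same law and $V^+-V$ is integrable, then $\E[V^+-V]=0$. To see this, truncate both variables to $[-k,k]$ and apply dominated convergence. For example, $V=W$ gives $\E u=\eps$.

The next lemma relates the excess to the behavior of the system at small backlogs.

\begin{lemma}\label{lem:basic}
If $\E W<\infty$, then for all $r\ge1$,
\begin{gather}
\PP(W\le r)\le C\eps r,\qquad \E(r+W)^{-2}\le C\eps/r,\label{eq:local}\\
\E[(W+\xi_\Sigma)_+\,u]-C\eps\ \le\ \eps\Ex\ \le\ \E[W^+u],\label{eq:sandwich}\\
\Ex\ge r-(r+C/\eps)\,\PP(W\le2r)-C.\label{eq:hole}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

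Both parts follow from one proposition.

\begin{proposition}\label{prop:main}
There are constants $K\ge16$ and $C$ with the following property. Assume (P1), (P2), $\E W<\infty$ and $\delta\ge K\eps$. Let $T\ge1$ be an integer and let $\rho\ge\max\{K/\delta,\gamma T\}$. Suppose that, for all $m$ and $n$,
\begin{equation}\label{eq:miss}
\PP\big(I^m_n(0)=\dots=I^m_n(T-1)=0\mid\F_0\big)\le q:=\frac{1/\rho+\eps}{\gamma}.
\end{equation}
Then $\Ex\le C\rho$.
\end{proposition}

We prepare the proof with three lemmas, whose constants do not depend on $K$. The first controls large estimation errors.

\begin{lemma}\label{lem:window}
Assume (P2), $\eps\le\gamma$, $\rho\ge\max\{1/\gamma,\gamma T\}$ and~\eqref{eq:miss}. There is a constant $C_0$ such that, with $\ell=C_0\rho$ and $\mathcal B_m(t)=\{\norm{\Qt^m(t)-\Q(t)}_\infty>\ell\}$,
\[
\PP(\mathcal B_m(T)\mid\F_0)\le Cq,\qquad \E\big[\norm{\Q(T)-\Q(0)}^3\,\ind_{\mathcal B_m(T)}\mid\F_0\big]\le C\rho^3q .
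\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

With this $\ell$, define the closed convex set
\[
\mathcal K=\Big\{s\mathbf 1+\sum_{i<j}z_{ij}(e_i-e_j):\ s\in\mathbb R,\ |z_{ij}|\le\ell\Big\}.
\]
Let $v(x)$ be $x$ minus its projection onto $\mathcal K$, and let $D(x)=\norm{v(x)}$. As for any closed convex set, $D$ is convex, $D$ and $v$ are $1$-Lipschitz, and $\nabla D^2=2v$.

\begin{lemma}\label{lem:geometry}
For $x\in\mathbb R^N$ and $v=v(x)$:
\begin{itemize}
\item[(i)] $v_i>v_j$ implies $x_i-x_j>2\ell$;
\item[(ii)] $D(x)/N\le-\min_nv_n\le\osc(v)\le2D(x)$;
\item[(iii)] $\osc(x)\le2D(x)+2N\ell$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:geometry}.\end{proof}

Fix $w\ge\rho$. On the orthant $\mathbb R^N_+$, put
\[
Y(x)=w+\sum_nx_n,\qquad \theta=\frac DY,\qquad G=\frac{D^3}{Y^2},\qquad f=\frac{D^4}{Y^2}.
\]
Since $0\in\mathcal K$, we have $\theta\le1$ and $G\le D\le\sum_nx_n$. The map $(s,y)\mapsto(s^2/y)^2$ is convex and nondecreasing in $s$ on $\{s\ge0,\,y>0\}$. Hence $f$ is convex. Its gradient is
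\begin{equation}\label{eq:grad}
\nabla f=4\theta^2v-2\theta G\,\mathbf 1 .
\end{equation}

\begin{lemma}\label{lem:smooth}
For $x,x'\in\mathbb R^N_+$ and $d=\norm{x'-x}$,
\[
\norm{\nabla f(x')-\nabla f(x)}\le Cd\,\frac{D(x)^2+d^2}{Y(x)^2},\qquad G(x')\le CG(x)+\frac{Cd^3}{Y(x)^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:geometry}.\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Functions without an argument are evaluated at $\Q$. We have $\norm{\Q^+-\Q}\le\norm\xi\le A_\Sigma+S_\Sigma$ and $\norm{\nabla f(x)}\le C\sum_nx_n$. So $f(\Q^+)-f(\Q)$ is integrable and has mean zero. By convexity it is at most $\inner{\nabla f(\Q^+)}{\xi+\U}$. Therefore
\begin{equation}\label{eq:split}
\underbrace{-\E\inner{\nabla f(\Q^+)}{\U}}_{\mathcal T_1}\ \le\ \underbrace{\E\inner{\nabla f(\Q)}{\xi}}_{\mathcal T_2}+\underbrace{\E\inner{\nabla f(\Q^+)-\nabla f(\Q)}{\xi}}_{\mathcal T_3}.
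\end{equation}

\emph{The term $\mathcal T_1$.} If $U_n>0$, then $Q_n^+=0$ is a smallest coordinate of $\Q^+$. By Lemma~\ref{lem:geometry}(i), $v_n(\Q^+)$ is then a smallest coordinate of $v(\Q^+)$. By (ii), it is at most $-D(\Q^+)/N$. The second term of~\eqref{eq:grad} contributes a nonnegative amount to $\mathcal T_1$, so
\begin{equation}\label{eq:T1}
\mathcal T_1\ge\frac4N\,\E[G(\Q^+)u].
\end{equation}

\emph{The term $\mathcal T_2$.} By~\eqref{eq:mean}, \eqref{eq:grad} and $\norm\pi\le1$,
\[
\mathcal T_2=\E\big[4\theta^2\inner v{b-\eps\pi}+2\eps\theta G\big]\le4\sum_m\lambda_m\E\big[\theta^2\inner v{\beta^m}\big]+6\eps\,\E G .
\]
Outside $\mathcal B_m$, Lemma~\ref{lem:geometry}(i) shows that $v_i>v_j$ implies $\widetilde Q^m_i>\widetilde Q^m_j$. Every permutation that sorts $\Qt^m$ then also sorts $v$, and~\eqref{eq:abel} gives $\inner v{\beta^m}\le-\delta\osc(v)$. On $\mathcal B_m$, (P2) gives $\inner v{\beta^m}\le\gamma\osc(v)$. Using $\delta\le\gamma$ and Lemma~\ref{lem:geometry}(ii), we get in both cases
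\[
\inner v{\beta^m}\le-\delta D/N+4\gamma D\,\ind_{\mathcal B_m}.
\]
By stationarity, we may evaluate $\E[G\,\ind_{\mathcal B_m}]$ at time $T$. Apply Lemma~\ref{lem:smooth} with $x=\Q(0)$ and $x'=\Q(T)$, condition on $\F_0$, and apply Lemma~\ref{lem:window}. This gives
\[
\E[G\,\ind_{\mathcal B_m}]\le Cq\big(\E G+\rho^3\,\E Y^{-2}\big).
\]
Since $\theta^2D=G$, $\gamma q=1/\rho+\eps$ and $\mu_\Sigma/2\le\lambda_\Sigma\le\mu_\Sigma$, we obtain
\begin{equation}\label{eq:T2}
\mathcal T_2\le\Big(-\frac{2\mu_\Sigma\delta}N+C\Big(\frac1\rho+\eps\Big)\Big)\E G+C\rho^2(1+\eps\rho)\,\E Y^{-2}.
\end{equation}

\emph{The term $\mathcal T_3$.} Lemma~\ref{lem:smooth} and~\eqref{eq:moments} give $\mathcal T_3\le C\,\E[(D^2+1)/Y^2]$. For every $\eta>0$ we have $D^2\le\eta D^3+\eta^{-2}$. Taking $\eta$ to be a small constant multiple of $\delta$ yields
\begin{equation}\label{eq:T3}
\mathcal T_3\le\frac{\mu_\Sigma\delta}N\,\E G+\frac C{\delta^2}\,\E Y^{-2}.
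\end{equation}

\emph{Combining the terms.} We have $1/\rho+\eps\le2\delta/K$ and $1/\delta\le\rho$. For a large constant $K$, the total coefficient of $\E G$ in~\eqref{eq:T2} and~\eqref{eq:T3} is nonpositive. Thus~\eqref{eq:split} and~\eqref{eq:T1} give
\begin{equation}\label{eq:boundary}
\E[G(\Q^+)u]\le C\rho^2(1+\eps\rho)\,\E Y^{-2}.
\end{equation}

Suppose $u>0$. Some coordinate of $\Q^+$ is zero, so Lemma~\ref{lem:geometry}(iii) gives
\[
W^+\le N\osc(\Q^+)\le2ND(\Q^+)+2N^2\ell .
\]
If also $W^+\ge w+4N^2\ell$, then $D(\Q^+)\ge W^+/(4N)$ and $Y(\Q^+)\le2W^+$, so $G(\Q^+)\ge W^+/(256N^3)$. Since $\ell\le C_0w$, it follows that $W^+u\le C(w+G(\Q^+))u$ in all cases. Now~\eqref{eq:sandwich}, \eqref{eq:boundary} and $\E u=\eps$ give
\begin{equation}\label{eq:final}
\eps\Ex\le C\eps w+C\rho^2(1+\eps\rho)\,\E(w+W)^{-2}.
\end{equation}
Take $w=\rho$. By~\eqref{eq:local}, $\rho^2\,\E(\rho+W)^{-2}\le C\eps\rho$. Trivially, $\eps\rho^3\,\E(\rho+W)^{-2}\le\eps\rho$. Hence $\Ex\le C\rho$.
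\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:stable} gives $\E W<\infty$. For part (b), take $\rho=K/\delta+\gamma T$. The probability in~\eqref{eq:miss} is then zero.

For part (a), write
\begin{equation}\label{eq:hL}
h=\frac\gamma p,\qquad \Lambda=\frac{\gamma^2}{p+\gamma\eps},\qquad\text{so that}\qquad \frac1\Lambda=\frac1{\gamma h}+\frac\eps\gamma,\qquad R=\frac1\delta+h\log(2+\Lambda).
\end{equation}
Take $\rho=KR$ and $T=\lfloor\rho/\gamma\rfloor\ge\rho/(2\gamma)$. Put $x=\rho/h$. Then $x\ge16\log(2+\Lambda)>11$, so $x\le e^{x/4}$ and $\Lambda\le e^{x/4}$. By (P3), the probability in~\eqref{eq:miss} is at most
\[
(1-p)^T\le e^{-x/2}\le\frac1{x\Lambda}=\frac1{\gamma\rho}+\frac{\eps}{x\gamma}\le q .
\]
Proposition~\ref{prop:main} completes the proof.
\end{proof}

\begin{remark}\label{rem:cover}
The derivation of~\eqref{eq:final} does not use $\zeta_\eps\ge\zeta_0$. Without that assumption, if $\eps\rho\le1$, the choice $w=\rho(\eps\rho)^{-1/3}$ gives $\eps\Ex\le C(\eps\rho)^{2/3}$. So $\eps R\to0$ still implies optimality.

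Also,~\cite{zsw} does not specify $H^m_n$. Its proof assumes instead that the error of an estimate grows by at most $A_n+S_n$ per slot. For $\gamma=1$, this can replace the conditions on $H^m_n$ in (P2). Those conditions enter only in Appendices~\ref{app:stable} and~\ref{app:window}, where one then uses $A_n+S_n$ in place of $H^m_n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\begin{proof}[Proof of part (a)]
Let $r$ be the largest even integer not exceeding $c_1\min\{1/\gamma,1/\eps\}$, where the constant $c_1\le1$ is chosen below. Since $\Ex\ge-C$, we may assume that $r$ exceeds any given constant. If the term $(r+C/\eps)\PP(W\le2r)$ in~\eqref{eq:hole} is at most $r/2$, we are done. Otherwise, as $\eps r\le1$,
\begin{equation}\label{eq:mass}
\PP(W\le2r)\ge c\eps r .
\end{equation}

We compare the policy with random routing over $\tau=r^2$ slots. On an enlarged probability space, couple each routing draw maximally with a reference draw from $\pi$. The reference draws are i.i.d.\ and independent of $\F_0$ and of the traffic. By (P2), each differs from the actual draw with conditional probability at most $\gamma$. Let $\hat\xi_1$ and $\hat X_1$ be the versions of $\xi_1$ and $X_1$ under the reference draws. The sum $X_\Sigma=\sum_nX_n$ does not depend on the routing.

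The pairs $(\hat\xi_1,\xi_\Sigma)$ are i.i.d.\ and have bounded fourth moments. Conditioning on the batch sizes and services gives
\[
\Var(s_1\hat\xi_1+s_2\xi_\Sigma)\ge s_1^2\,\pi_1(1-\pi_1)\,\E\sum_m(A^m)^2\ge s_1^2\,\pi_1(1-\pi_1)\lambda_\Sigma .
\]
The square root of this variance is also at least $|s_2|\sqrt{\zeta_0}-C|s_1|$. So the eigenvalues of the covariance matrix of the pair lie between two constants. Consider the event
\[
\mathcal A=\Big\{|\hat X_1(s)+10rs/\tau|<r/2\ \text{ and }\ |X_\Sigma(s)-10rs/\tau|<r/2\ \text{ for all }s\le\tau\Big\}.
\]
There are constants $r_0$ and $c_2$ such that $\PP(\mathcal A)\ge2c_2$ whenever $r_0\le r\le1/\eps$. If not, there would be a sequence of systems with $r\to\infty$ and $\PP(\mathcal A)\to0$, along which $\eps r$ and the covariance matrices converge. By the functional central limit theorem for triangular arrays, the rescaled walks would converge to a nondegenerate planar Brownian motion with constant drift. That process stays in any open tube around a linear path from the origin with positive probability, which is a contradiction.

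Given $\F_0$, the mean number of jobs routed differently during the $\tau$ slots is at most $\gamma\mu_\Sigma\tau\le c_1\mu_\Sigma r$. Choose $c_1\le c_2/(2\mu_\Sigma)$. By Markov's inequality, with conditional probability at least $c_2$, the event $\mathcal A$ occurs and at most $r/2$ jobs are routed differently. In that case $|X_1(s)+10rs/\tau|\le r$ for all $s\le\tau$.

Suppose in addition that $W(0)\le2r$. By~\eqref{eq:reflect}, server $1$ wastes at most $6r$ units of service before time $\tau/2$, and at least $7r$ before time $\tau$. For $\tau/2\le t<\tau$, we have $W(t)+\xi_\Sigma(t)\ge X_\Sigma(t+1)\ge4r$. Hence
\[
\sum_{t<\tau}(W(t)+\xi_\Sigma(t))_+\,u(t)\ge4r^2=4\tau .
\]
Stationarity and~\eqref{eq:mass} give $\E[(W+\xi_\Sigma)_+u]\ge4c_2\PP(W\le2r)\ge c\eps r$. By~\eqref{eq:sandwich}, $\Ex\ge cr-C$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\bar h=a/\bar p$, $\bar\Lambda=a^2/(\bar p+a\eps)$ and $r=(\bar h/16)\log\bar\Lambda$. Then
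\begin{equation}\label{eq:ratios}
\eps/a\le1/\bar\Lambda,\qquad 1\le1/a\le\bar h/\bar\Lambda .
\end{equation}
If $\bar\Lambda\ge16$, then $r\ge1$ and $\bar p\le1/2$. Let $\tau=\lceil3r/a\rceil\le4r/a$. Let $\mathcal N$ be the event that the coins in slots $0,\dots,\tau-1$ all show tails. It is independent of $\F_0$, and
\[
\PP(\mathcal N)=(1-\bar p)^\tau\ge e^{-2\bar p\tau}\ge e^{-8r/\bar h}=\bar\Lambda^{-1/2}.
\]
Choose an $\F_0$-measurable index $n$ with $b_n(0)\le-a$. On $\mathcal N$ the estimates do not change, so neither do the routing probabilities. The independence of the coins then gives $\E[X_n(\tau)\mid\F_0,\mathcal N]\le-a\tau\le-3r$. By~\eqref{eq:reflect}, on $\{W(0)\le2r\}$,
\[
\E\Big[\sum_{t<\tau}u(t)\,\Big|\,\F_0,\mathcal N\Big]\ge3r-Q_n(0)\ge r .
\]
The unconditional mean of this sum is $\eps\tau$. Thus $\eps\tau\ge r\bar\Lambda^{-1/2}\PP(W\le2r)$, which gives $\PP(W\le2r)\le4\eps\bar\Lambda^{1/2}/a$. By~\eqref{eq:hole} and~\eqref{eq:ratios},
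\[
\Ex\ge r-4(r+C\bar h)\bar\Lambda^{-1/2}-C .
\]
Since $\bar h=16r/\log\bar\Lambda$, the right side is at least $r/2-C$ once $\bar\Lambda$ exceeds a constant $\Lambda_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Let $\mathcal D_\alpha$ be the policy of Example~\ref{ex:damped} with common snapshots: in each slot, one independent coin with heads probability $p$ refreshes all estimates at all dispatchers. It belongs to $\Pi(\delta,\gamma,p)$ whenever $\delta/\pi_{\min}\le\alpha\le\gamma$. It also belongs to $\Pi(\alpha\pi_{\min},\alpha,p)$. So Theorem~\ref{thm:lower}(a), applied with $\alpha=\delta/\pi_{\min}$, gives
\begin{equation}\label{eq:first}
\Ex^*\ge c\min\{1/\delta,1/\eps\}-C .
\end{equation}

\emph{Part (a).} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, \eqref{eq:first} accounts for the term $1/\delta$. It remains to treat $h\log(2+\Lambda)$, in the notation of~\eqref{eq:hL}.

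Under $\mathcal D_\gamma$, all dispatchers hold the same estimates after the first snapshot, and hence almost surely in steady state. So $b=\lambda_\Sigma\gamma(e_i-\pi)$ for some $i$, and $\mathcal D_\gamma$ is $(\kappa\gamma,p)$-persistent, with $\kappa$ as in Example~\ref{ex:push}. Moreover, $(\kappa\gamma)^2/(p+\kappa\gamma\eps)\ge\kappa^2\Lambda$. Choose a constant $\Lambda_1$ such that $\kappa^2\Lambda\ge\max\{\Lambda_0,\sqrt{2+\Lambda}\}$ for all $\Lambda\ge\Lambda_1$. Enlarge $K$ so that $K\ge2\Lambda_1$.

If $\Lambda\ge\Lambda_1$, Theorem~\ref{thm:lower}(b) gives $\Ex^*\ge(\kappa/64)\,h\log(2+\Lambda)-C$. If $\Lambda<\Lambda_1$, then
\[
\frac1{\gamma h}=\frac1\Lambda-\frac\eps\gamma\ge\frac1{\Lambda_1}-\frac1K\ge\frac1{2\Lambda_1},
\]
so $h\log(2+\Lambda)\le C/\gamma\le C/\delta$. In either case, combining with~\eqref{eq:first} gives $\Ex^*\ge cR-C$.

\emph{Part (b).} If $\eps R\to0$, then $\eps/\delta\to0$, and Theorem~\ref{thm:upper} gives optimality. Conversely, if all families are optimal, then $\eps\Ex^*\to0$. By~\eqref{eq:first}, $\eps/\delta\to0$. Part (a) therefore applies for small $\eps$ and gives $\eps R\to0$.

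Finally, let $\gamma=1$. Since $\Lambda\le1/\eps$, condition~\eqref{eq:threshold} implies $\eps R\to0$. Conversely, $\eps R\to0$ implies $\eps/\delta\to0$ and $\eps/p\to0$. Then $\Lambda\ge1/(2p)$ for small $\eps$, so $(\eps/p)\log(1/p)\to0$. Hence
\[
\frac\eps p\log\frac1\eps=\frac\eps p\log\frac1p+\frac\eps p\log\frac p\eps\to0 ,
\]
and~\eqref{eq:threshold} follows. \qed

\section{Conclusion}
For a fixed number of servers and under~\eqref{eq:moments}, the delay guarantee for the LED class with $\delta\le\pi_{\min}$ holds exactly when $\delta\gg\eps$ and $p\gg\eps\log(1/\eps)$. The logarithm comes from rare long gaps between updates. Regular updates remove it, and damped routing with frozen estimates lowers the sufficient update rate to $p\gg\eps^2$. Natural next questions are the leading constant of the excess, its dependence on $N$, and the exact thresholds of individual pull-based policies.

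\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Start the chain from any fixed state, and let $J^m_n=|\widetilde Q^m_n-Q_n|$. Then
\[
J^m_n(t+1)\le(1-I^m_n(t))J^m_n(t)+|H^m_n(t)|+|\xi_n(t)| .
\]
The last two terms have bounded means. Hence $\limsup_t\E J^m_n(t)\le CL$, where $L=1/p$ under (P3) and $L=T$ under (P3$'$). Applying~\eqref{eq:abel} to $\Qt^m$ gives
\begin{equation}\label{eq:crude}
\inner\Q{\beta^m}\le-\delta\osc(\Qt^m)+2\max_nJ^m_n\le-\delta\osc(\Q)+4\max_nJ^m_n .
\end{equation}
Since $\norm{\Q(t+1)}\le\norm{\Q(t)+\xi(t)}$, equations~\eqref{eq:mean} and~\eqref{eq:crude} imply
\[
\E\norm{\Q(t+1)}^2-\E\norm{\Q(t)}^2\le-2\eps\pi_{\min}\E W(t)+C+8\sum_{m,n}\lambda_m\E J^m_n(t).
\]
Summing over time gives $\limsup_k\frac1k\sum_{t<k}\E W(t)\le CL/\eps$. The time-averaged laws of $Z$ are therefore tight on a countable space, and any limit point is stationary.

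These two asymptotic bounds do not depend on the initial state. Truncate $W$ and $J^m_n$, integrate their time-averaged means against any stationary distribution, and apply the reverse Fatou lemma. Removing the truncation shows that $\E W\le CL/\eps$ and $\E J^m_n\le CL$ in that distribution.

For the last claim, note that $\inner{\Q^+_\perp}{\U}\le0$. Convexity gives
\[
\norm{\Q_\perp^+}^2-\norm{\Q_\perp}^2\le2\inner{\Q^+_\perp}{\xi+\U}\le2\inner{\Q_\perp}\xi+2\norm\xi^2 .
\]
In steady state the left side is integrable and has mean zero. By~\eqref{eq:mean}, \eqref{eq:crude} and $\osc(\Q)\ge\norm{\Q_\perp}/\sqrt N$, we get $(\lambda_\Sigma\delta/\sqrt N-\eps)\,\E\norm{\Q_\perp}\le C/p$. \qed

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
In this appendix, write $\xi$ for $\xi_\Sigma$. It is integer valued, has mean $-\eps$, and is independent of $W$. Also, $W^+=W+\xi+u$.

\emph{Proof of~\eqref{eq:local}.} Let $\varphi$ be a convex function whose derivative is $-1$ on $(-\infty,-r]$, is $0$ on $[2r,\infty)$, and is linear in between. If $W\le r$, then $\varphi''=1/(3r)$ on $(W-1,W+1)$. Hence
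\[
\varphi(W^+)-\varphi(W)\ge-u+\varphi'(W)\xi+\frac1{6r}\,\ind\{W\le r,\ \xi\ne0\}.
\]
The left side has mean zero, and $\E[\varphi'(W)\xi]\ge0$. So $\PP(W\le r)\PP(\xi\ne0)\le6\eps r$. The first bound follows, because $\PP(\xi\ne0)\ge(\E\xi^2)^2/\E\xi^4\ge c$. The second follows from
\[
\E(r+W)^{-2}=\int_0^\infty\frac{2\,\PP(W\le x)}{(r+x)^3}\,dx\le\int_0^\infty\frac{C\eps}{(r+x)^2}\,dx .
\]
By independence, the first bound also gives
\begin{equation}\label{eq:overshoot}
\E\big[\xi^2\,\ind\{W\le2|\xi|\}\big]\le C\eps\,\E|\xi|^3\le C\eps .
\end{equation}

\emph{Proof of~\eqref{eq:sandwich}.} We have $\E[(W^+)^2-W^2]=0$ and $\E[(W+\xi)^2-W^2]=-2\eps\E W+\zeta_\eps+\eps^2$. Subtracting,
\begin{equation}\label{eq:identity}
\eps\Ex=\frac{\eps^2}2+\E\int_{W+\xi}^{W^+}y\,dy=\E[W^+u]+\frac{\eps^2-\E u^2}2 .
\end{equation}
The upper bound follows from $\E u^2\ge(\E u)^2=\eps^2$. The integral is at least $(W+\xi)_+u-\frac12\xi^2\,\ind\{W\le|\xi|\}$, so~\eqref{eq:overshoot} gives the lower bound.

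\emph{Proof of~\eqref{eq:hole}.} Insert $y\ge r-(r-y)_+$ in~\eqref{eq:identity}. Since $W^+$ and $W$ have the same law,
\[
\eps\Ex\ge\eps r-\tfrac12\E\big[(r-W-\xi)_+^2-(r-W)_+^2\big].
\]
For real $z$, we have $(z-\xi)_+^2-z_+^2\le-2z_+\xi+\xi^2\,\ind\{z>-|\xi|\}$. Take $z=r-W$. If $W<r+|\xi|$, then $W\le2r$ or $W\le2|\xi|$. By~\eqref{eq:overshoot}, the last expectation is thus at most $(2\eps r+C)\PP(W\le2r)+C\eps$. Dividing by $\eps$ gives~\eqref{eq:hole}. \qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Fix $m$. Consider the $2N$ processes $X_n(s)$ and $\sum_{t<s}H^m_n(t)$, for $0\le s\le T$. By (P2), \eqref{eq:mean} and $\eps\le\gamma$, their conditional mean increments are at most $C\gamma$ in absolute value. Since $\gamma T\le\rho$, each process is the sum of a predictable part bounded by $C_1\rho$, for a constant $C_1$, and a martingale whose increments have bounded conditional fourth moments.

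Let $\Xi$ be the largest absolute value of these martingales up to time $T$. The inequalities of Doob and Burkholder, together with $\gamma\rho\ge1$, give
\[
\E[\Xi^4\mid\F_0]\le CT^2\le\frac{C\rho^4}{(\gamma\rho)^2}\le C\rho^4q .
\]
By~\eqref{eq:reflect}, $|Q_n(s)-Q_n(0)|\le2(C_1\rho+\Xi)$ for $s\le T$. If the last refresh of estimate $n$ before time $T$ occurs in slot $s-1\ge0$, then
\[
|\widetilde Q^m_n(T)-Q_n(T)|\le|Q_n(s)-Q_n(T)|+\Big|\sum_{t=s}^{T-1}H^m_n(t)\Big|\le6(C_1\rho+\Xi).
\]
Set $C_0=6(C_1+1)$. On $\mathcal B_m(T)$, either one of the $N$ estimates was not refreshed in slots $0,\dots,T-1$, or $\Xi>\rho$. By~\eqref{eq:miss} and Markov's inequality, $\PP(\mathcal B_m(T)\mid\F_0)\le Cq$. Finally,
\[
\norm{\Q(T)-\Q(0)}^3\,\ind_{\mathcal B_m(T)}\le C(\rho+\Xi)^3\,\ind_{\mathcal B_m(T)}\le C\rho^3\,\ind_{\mathcal B_m(T)}+C\,\Xi^4/\rho .
\]
Taking conditional expectations gives the second bound. \qed

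\section{Proofs of Lemmas~\ref{lem:geometry} and~\ref{lem:smooth}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Choose $s$ and $(z_{ij})$ representing the projection of $x$, and set $z_{ji}=-z_{ij}$. Then $x_i=v_i+s+\sum_{k\ne i}z_{ik}$. The projection maximizes $\inner v\cdot$ over $\mathcal K$. Therefore $\sum_nv_n=0$, and $z_{ij}=\ell$ whenever $v_i>v_j$.

Suppose $v_i>v_j$, and let $k\notin\{i,j\}$. Either $v_i>v_k$, so that $z_{ik}=\ell$, or $v_k>v_j$, so that $z_{jk}=-\ell$. In both cases $z_{ik}\ge z_{jk}$. Hence
\[
x_i-x_j=v_i-v_j+2\ell+\sum_{k\ne i,j}(z_{ik}-z_{jk})>2\ell ,
\]
which is (i).

For (ii), put $\nu=-\min_nv_n$. The numbers $v_n+\nu$ are nonnegative and sum to $N\nu$. So $\norm v^2\le\sum_n(v_n+\nu)^2\le N^2\nu^2$. The other two inequalities follow from $\max_nv_n\ge0$ and $|v_n|\le\norm v$. Part (iii) follows from $|x_i-v_i-s|\le N\ell$.
\end{proof}

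\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Every point $y$ of the segment from $x$ to $x'$ satisfies
\begin{equation}\label{eq:theta}
\theta(y)\le2\sqrt N\,\frac{D(x)+d}{Y(x)}.
\end{equation}
Indeed, if $\sqrt Nd\le Y(x)/2$, then $Y(y)\ge Y(x)/2$ and $D(y)\le D(x)+d$. Otherwise the right side of~\eqref{eq:theta} exceeds $1$.

Parametrize the segment by arc length. The functions $v$, $D$ and $\theta$ are Lipschitz along it. Almost everywhere, $\norm{\dot v}\le1$, $|\dot D|\le1$ and $|\dot\theta|\le(1+\sqrt N)/Y$. The derivative of $\nabla f=4\theta^2v-2\theta^3D\,\mathbf 1$ thus has norm at most $C\theta^2$. Integrating and using~\eqref{eq:theta} gives the first bound. The second follows from $G(x')=\theta(x')^2D(x')\le C(D(x)+d)^3/Y(x)^2$.
\end{proof}

\end{document}
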